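\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\agg}{\textsc{Agg}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\calN}{\mathcal N}
\newcommand{\eps}{\varepsilon}

\title{The critical dimension of robust gradient aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hoang showed that high dimension lets poisoners stall the geometric median and the clipped mean at a model of their choice, and asked whether every aggregation rule has this weakness.
We answer the question for mini-batch training on Gaussian data.
For batches of size $b\ge2$ and a small poisoned fraction $\eps$, the critical dimension is $D_*=(b+1/\eps)/\eps^3$, up to polylogarithmic factors.
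Above it, a fixed poison distribution, designed without knowing the rule, makes the expected update of \emph{every} rule blind to the side on which the true model lies.
Below it, a new rule makes progress against every poison distribution.
If the poisoners see each batch, the critical dimension drops to about $b/\eps$, by an attack that also applies to nonlinear models.
\end{abstract}

\section{Introduction}

A standard way to protect training from poisoned data is to replace the average of a batch of gradients by a robust aggregate~\cite{BEGS}.
Hoang~\cite{Hoang} proved that two such aggregates fail for large models.
With $H$ honest data, $P$ poisons and $D\gtrsim H^2/P^2$ parameters, any target can be made a stationary point of gradient descent with the geometric median or the clipped mean.
His paper ends by asking whether this extends to all aggregation rules, and to nonlinear models.

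The answer must depend on the batch size $b$.
Given more gradients than parameters, spectral filters have an error that does not grow with $D$~\cite{PSBR,Sever}.
But large models are trained with $b\ll D$.
In this regime, the usual error bounds are uninformative, because any aggregate is dominated by sampling noise, even without poisons.
Training works because this noise averages out over many steps.
What matters is thus the \emph{expected} update, and even a faint expected signal could suffice to learn.
We determine when the poisoners can remove this signal, whatever the rule.

\paragraph{Contributions.}
Write $\eps=P/(H+P)$ and $D_*=(b+1/\eps)/\eps^3$.

First, we prove that every rule fails when $D$ exceeds $D_*$ by a polylogarithmic factor (Theorem~\ref{th:main}).
The rule may use secret coins and unlimited computation.
The poisoners only add data, drawn from a fixed distribution.
In mean estimation and linear regression, almost every target becomes stationary for any odd rule, up to a superpolynomially small error.
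In mean estimation, training with any odd translation-equivariant rule converges to the target, up to the same error.

Second, we build a rule that resists all poison distributions when $D$ is below $D_*$ by a polylogarithmic factor (Theorem~\ref{th:defense}).
Its version for $b=2$ runs in linear time and already withstands dimensions of order nearly $H^4/P^4$.

Third, we show that poisoners who see the batch need only a dimension of about $b/\eps$ (Theorem~\ref{th:omniscient}).
This requires neither a linear model nor isotropy.

\paragraph{Literature review.}
Attacks that exploit the dimension are known for specific rules~\cite{EGR,BBG,CKS,Hoang}, and locally linear estimators have a dimension-dependent bias~\cite{HS}.
Karimireddy, He and Jaggi~\cite{KHJ} proved an error floor for all permutation-invariant algorithms.
It relies on worst-case noise of bounded variance, for which the true model is not identifiable.
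Our instances are easy by comparison: a streaming algorithm with nearly linear memory solves them~\cite{DKPP}.
The failure is thus due to the aggregation step itself.

The closest quantitative result is by Canonne, Hopkins, Li, Liu and Narayanan~\cite{CHLLN}.
They found the sample complexity of robust mean \emph{testing}, which includes a term $\eps^3D$ for oblivious adversaries, and they separated these from adaptive adversaries.
A testing bound concerns one batch. It neither excludes nor provides a drift that accumulates over many batches.
A related single-sample notion, empirical sensitivity, is studied in~\cite{IKMS}.

We borrow moment matching along a hidden direction from statistical query lower bounds~\cite{DKS17,DKS19}; Dagan and Feldman~\cite{DF} also used moment matching against non-interactive algorithms.
Our defense borrows the removal of small abnormal subsets from~\cite{SCV,CHLLN}.

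\paragraph{Structure.}
Section~\ref{sec:setting} gives the model and Section~\ref{sec:main} the main theorem.
Section~\ref{sec:defense} presents the matching defense, Section~\ref{sec:general} treats stronger poisoners, and Section~\ref{sec:conclusion} lists what remains open.
Complete proofs are in the appendix.

\section{Setting}
\label{sec:setting}

We write $\beta\in\R^D$ for the true model, $\theta$ for the current one, $\alpha$ for the poisoners' target, and $|\cdot|$ for the Euclidean or Hilbert norm.
The letters $C,c$ denote positive absolute constants, which may change from line to line.

\paragraph{Mean estimation.}
An honest data point is $x\sim\calN(\beta,I_D)$. Its gradient is $\theta-x$.

\paragraph{Linear regression.}
An honest data point is $(x,y)$, with $x\sim\calN(0,I_D)$ and $y\mid x\sim\calN(\beta^Tx,\sigma^2)$, where $\sigma\ge0$.
Its gradient is $(\theta^Tx-y)x$.

\subsection{Poisoning attacks}

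Before training, the poisoners choose a distribution $Q$ of data points.
Each data point of each batch is then drawn independently: from $Q$ with probability $\eps\in(0,1/2]$, and from the honest distribution otherwise.
This models training on fresh data, or on a very large shuffled dataset.
The poisoners know $\beta$. They do not see the batches or the iterates, and they delete nothing.

\subsection{Securing learning with an arbitrary rule}

\begin{definition}
A \emph{rule} is a measurable, possibly randomized map $\agg$ from $(\R^D)^b$ to a separable Hilbert space, with $|\agg(g_1,\dots,g_b)|\le1+\sum_i|g_i|$.
It is \emph{odd} if negating all its inputs negates its expected output.
\end{definition}

The output usually lies in $\R^D$.
The geometric median, the clipped mean, the coordinate-wise median and trimmed mean, Krum and spectral filtering are odd rules, given symmetric tie-breaking.
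All but the clipped mean are also translation-equivariant.

\begin{definition}
The \emph{expected update} $F(\theta\mid\beta,Q)$ is the expectation of $\agg$ on the gradients at $\theta$ of a poisoned batch.
The point $\theta$ is \emph{$\gamma$-stationary} if $|F(\theta\mid\beta,Q)|\le\gamma$.
\end{definition}

\section{Main result}
\label{sec:main}

The theorem says that no rule can tell the true model from its mirror image through the target.

\begin{theorem}
\label{th:main}
Let $k\ge\ln(3D)$ and $D\ge Ck^6D_*$.
Consider mean estimation with $0<\delta\le\sqrt k$, or linear regression with any $\delta>0$ and $\sigma\ge0$.
There are poison distributions $Q_{\beta,\alpha}$, defined for $|\alpha-\beta|=\delta$, with the following property.

Fix any rule and any $\beta$.
For all targets $\alpha$ at distance $\delta$ from $\beta$, except a fraction $\exp(-c\eps^2D/k^2)$, the mirror model $\beta'=2\alpha-\beta$ satisfies
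\[
\big|F(\theta\mid\beta,Q_{\beta,\alpha})-F(\theta\mid\beta',Q_{\beta',\alpha})\big|\le(1+s)e^{-k}.
\]
In mean estimation, $s=0$ and this holds simultaneously for all $\theta$ with $|\theta-\alpha|\le\sqrt k$.
In linear regression, $s=\sqrt{\delta^2+\sigma^2}$ and $\theta=\alpha$.
If the rule is odd, then $\alpha$ is $(1+s)e^{-k}$-stationary.
\end{theorem}

\begin{corollary}
\label{cor:dynamics}
In mean estimation, under the same assumptions and outside an exceptional set of targets of the same size, the following holds.
\begin{enumerate}
\item If the rule is odd and translation-equivariant, then stochastic gradient descent with steps $1/t$ converges almost surely, from any initialization, to a point within $e^{-k}$ of $\alpha$.
\item Suppose the rule takes values in the unit ball of $\R^D$ and its output is released with $\calN(0,I_D)$ noise.
Take any optimizer that sees these outputs for $T$ steps and keeps its iterates within $\sqrt k$ of $\alpha$.
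Its trajectories under $(\beta,Q_{\beta,\alpha})$ and $(\beta',Q_{\beta',\alpha})$ are within $Te^{-k}$ in total variation.
\end{enumerate}
\end{corollary}

\subsection{Four remarks on the main theorem}

\paragraph{Long training does not help.}
With $k=\ln^2(3D)$, the remaining signal is smaller than any inverse polynomial in $D$.

\paragraph{Exceptional targets.}
A rotation-equivariant rule has none, by symmetry.
In general, they are so rare that the theorem holds at once for $\exp(c\eps^2D/k^2)$ rules, for a smaller $c$.
Switching adaptively among that many rules, for instance by tuning thresholds, does not help either.

\paragraph{The attack.}
Each poisonous feature vector is an ordinary Gaussian vector, shifted along $\alpha-\beta$ by $O(k^{3/2}/\eps)$.
This is far below the size $\sqrt D$ of its noise.
The attack depends on neither the rule nor $b$.

\paragraph{Limits.}
In regression we prove stationarity, as in~\cite{Hoang}, but not attraction.
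The theorem does not cover defenses that store learned directions and test each new gradient against them.
By~\cite{DKPP}, it cannot.

\subsection{Key intuition}

Let $v=(\alpha-\beta)/\delta$, take $\delta=1$ and ignore logarithms.
To offset the honest gradients, the poisons are shifted along $v$ by amounts of order $R=1/\eps$.
These amounts can be tuned so that many odd moments along $v$ vanish.
The mixture remains asymmetric, but its asymmetry is visible only along directions whose correlation with $v$ is at least about $1/R$.

The rule can only look for such a direction in the batch.
Even if it were told which other gradients are poisoned, these $\eps b$ vectors would give it a correlation of about $R\sqrt{\eps b/D}$.
This is below $1/R$ when $D\gg b/\eps^3$.
The same computation for a single other poison gives $D\gg1/\eps^4$.

\subsection{Proof sketch}

Appendix~\ref{app:poison} builds the poisons from a bound on the coefficients of bounded polynomials.
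Appendix~\ref{app:overlap} shows that two independent draws from a posterior with little information on $v$ are almost orthogonal.
Appendix~\ref{app:hybrid} moves from one world to its mirror one gradient at a time, and bounds each change by using the posterior of $v$ given the other gradients.
Appendix~\ref{app:final} applies this to the two models.

\section{A matching defense}
\label{sec:defense}

To cancel the honest signal, poisons must be more aligned with it than honest gradients are.
A defense can exploit this, by treating each gradient as a proposed direction and asking other gradients which way to go along it.
With two gradients $X,Y$, this gives the rule
\begin{equation}
\label{eq:pair}
\agg(X,Y)=\mathbf 1[|X|\le M]\,\big(1+\lambda[X^TY]_\tau\big)X,
\end{equation}
where $[\cdot]_\tau$ clips to $[-\tau,\tau]$.
A strongly misleading $X$ gets a negative expected weight, and then helps training.
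With a larger batch, the answers for many proposals can be checked against each other.

Call a random vector $g$ \emph{light-tailed} if $\E\exp((u^Tg)^2/100)\le2$ for all unit vectors $u$.

\begin{theorem}
\label{th:defense}
Let $b\ge2$, $L=\ln(Db/\eps)$ and $\Delta^3=L(\sqrt{D/D_*}+\eps^2)$, and assume $\Delta\le1$.
There is an odd, rotation-equivariant map $\agg:(\R^D)^b\to\R^D$, bounded by $Ce^{2L}$, with the following property.
If the honest inputs are light-tailed with mean $\mu$, then for every poison distribution,
\[
\mu^T\E[\agg]\ge\tfrac14|\mu|^2-C\Delta^2.
\]
\end{theorem}

In mean estimation over the unit ball, gradients are light-tailed and $\mu=\theta-\beta$.
In linear regression, we first rescale each gradient to norm $\sqrt D$.
Honest inputs are then $\pm\sqrt D\,x/|x|$, which is light-tailed.
By symmetry, their mean is a multiple of $u=(\theta-\beta)/|\theta-\beta|$.
With $z=u^Tx$ and $\Phi$ the normal distribution function, this multiple is
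\[
\E\Big[\tfrac{\sqrt D|z|}{|x|}\big(2\Phi(|z||\theta-\beta|/\sigma)-1\big)\Big]\ge c\min\{1,|\theta-\beta|/\sigma\}.
\]

For small $\Delta$, the expected step thus moves towards $\beta$ whenever $|\theta-\beta|$ exceeds $C\Delta$ in mean estimation, or $C\Delta\sigma$ in regression.
Dividing $\agg$ by $Ce^{2L}$ makes it a rule, whose signal is still inverse polynomial.
Hence the conclusion of Theorem~\ref{th:main}, with $k=CL$, is false when $D\le cD_*/L^2$ and $\eps^2\le c/L$.

\section{Stronger poisoners and nonlinear models}
\label{sec:general}

Suppose now that the poisoners see the honest gradients of the batch before choosing their own gradients, and that they can sample honest gradients.
Each position is still poisoned independently with probability $\eps$.

The model may be arbitrary, for instance a neural network.
Say that its honest gradient $g\ne0$ at $\theta$ has \emph{effective dimension} at least $d$ if
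$\mathbb P[|u^Tg|\ge t|g|/\sqrt d]\le2e^{-t^2/2}$ for all unit vectors $u$ and all $t\ge0$.
Linear and logistic regression with isotropic features have $d=D$.

\begin{theorem}
\label{th:omniscient}
Let $k\ge\ln(3b)$ and $d\ge Ck(b+1/\eps)/\eps$.
Let $\agg:(\R^D)^b\to\R^D$ be measurable and commute with orthogonal maps, and let $A$ be its output on a fully honest batch, with $\E|A|^2<\infty$.
Then the poisoners can achieve $|\E[\agg]|\le e^{-k}(\E|A|^2)^{1/2}$.
\end{theorem}

Conversely, for light-tailed gradients and $\eps b>2L$, one such map has bias at most $C(\sqrt{\eps D/b}+\eps\sqrt L)$ against these poisoners (Appendix~\ref{app:omniscient}).
For rotation-equivariant rules, seeing the batch thus lowers the critical dimension by a factor of about $H^2/P^2$.

\section{Conclusion}
\label{sec:conclusion}

Every aggregation rule suffers from the poison of dimensionality, but the best rules delay it from $H^2/P^2$ to about $(b+H/P)H^3/P^3$.
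Beyond this point, a defense has to do more than aggregate each batch.

We did not optimize constants, logarithms or the error exponent in Theorem~\ref{th:defense}.
Our rule for large batches takes exponential time, and we do not know whether an efficient rule can reach $D_*$.
For nonlinear models, our attack submits gradients, and realizing it with a fixed set of data points remains open.

\newpage
\appendix
\begin{center}\huge Appendix\end{center}

Appendices~\ref{app:poison} to~\ref{app:final} prove Theorem~\ref{th:main} and Corollary~\ref{cor:dynamics}.
Appendices~\ref{app:defense} and~\ref{app:omniscient} prove Theorems~\ref{th:defense} and~\ref{th:omniscient}.

For Theorem~\ref{th:main}, we set
\[
K=\lceil C_0k\rceil,\qquad R=2K\sqrt k/\eps,\qquad J=c_0KD/R^2.
\]
We choose $c_0$ small, then $C_0$ large, then the constant $C$ of the theorem large.
Since $J/R^2=c_0\eps^4D/(16K^3k^2)$ and $\eps^4D_*=\eps b+1$, the hypotheses give
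\begin{equation}
\label{eq:parameters}
b\le D\le e^k,\qquad R^2(60\eps b+K)\le J\le D/4,\qquad J\ge c\eps^2D/k^2.
\end{equation}

\section{Poisons that cancel odd moments}
\label{app:poison}

Write $\|\nu\|$ for the total mass of the absolute value of a signed measure $\nu$.

\begin{lemma}
\label{lem:moments}
For $1\le j\le K$, there is a finitely supported signed measure $\nu_j$ on $[-R,R]$ with $\|\nu_j\|\le(K/R)^j/j!$ and $\int a^i\,d\nu_j=\mathbf 1[i=j]$ for $0\le i\le K$.
\end{lemma}

\begin{proof}
By V.~Markov's coefficient inequality~\cite{Rivlin}, if a polynomial of degree at most $K$ is bounded by $1$ on $[-1,1]$, then its $j$-th coefficient is at most $K^j/j!$ in absolute value.
For the uniform norm on $[-R,R]$, the $j$-th coefficient is thus a functional of norm at most $(K/R)^j/j!$.
The Hahn--Banach theorem represents it by a measure of the same norm, which Carath\'eodory's theorem makes finitely supported.
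\end{proof}

Let $\nu^\sharp$ be the negative part of $\nu$ plus the reflection of its positive part.
It is a nonnegative measure of mass $\|\nu\|$, whose odd moments are the opposites of those of $\nu$.
Recall that $v=(\alpha-\beta)/\delta$, so that passing to the mirror model replaces $v$ by $-v$.

\paragraph{Mean estimation.}
Let $\nu=\sum_{\text{odd }j\le K}\delta^j\nu_j$, so that $\|\nu\|\le e^{K\delta/R}-1\le\eps$.
Complete $\frac{1-\eps}{\eps}\nu^\sharp$ into a probability measure $\kappa$ by an atom at $0$.
A poison is $x\sim\calN(\alpha-av,I_D)$, with $a\sim\kappa$.

A gradient at $\theta=\alpha+t$ then has law $\calN(t+av,I_D)$, where $a=\delta$ with probability $1-\eps$ and $a\sim\kappa$ otherwise.
The odd moments of this random $a$ vanish up to order $K$.

\paragraph{Linear regression.}
Let $r=(\alpha^Tx-y)/s$, so that the gradient at $\alpha$ is $srx$.
For honest data, $r$ and $z=v^Tx$ are standard normal with correlation $\delta/s$.
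Set $\rho=\min\{\delta/s,(1-e^{-K/4})^{1/2}\}$.
Let $H_j$ be the orthonormal Hermite polynomials, and
\[
\nu^{(r)}=\sum_{\text{odd }j\le K}\rho^j\sqrt{j!}\,H_j(r)\,\nu_j.
\]
For standard normal $r$, the $L^2$ norm of $\|\nu^{(r)}\|$ is at most $\sum_{j\ge1}(K/R)^j\le\eps$.
Let $\kappa_r$ be $\frac{1-\eps}{\eps}(\nu^{(r)})^\sharp$ plus a constant atom at $0$, chosen so that $\E\|\kappa_r\|=1$.
Then $\E\|\kappa_r\|^2\le4$.

To produce a poison, draw $(a,r)$ from $\kappa_r(da)\,\calN(0,1)(dr)$, draw $x\sim\calN(av,I_D)$, and set $y=\alpha^Tx-sr$.

\section{Two draws from a spread distribution are almost orthogonal}
\label{app:overlap}

Densities on the unit sphere are taken with respect to the uniform probability measure.

\begin{lemma}
\label{lem:overlap}
Let $\pi$ be a probability measure on the sphere with density at most $e^I$, where $1\le I\le D$.
\begin{enumerate}
\item If $\varphi$ is $\lambda$-Lipschitz and has uniform mean zero, then $\int e^{\varphi}d\pi\le\exp(C\lambda\sqrt{I/D}+C\lambda^2/D)$.
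\item If $|\lambda|\le I$, then $\iint e^{\lambda v^Tw}\pi(dv)\pi(dw)\le\exp(C|\lambda|I/D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By concentration on the sphere~\cite[Theorem~5.1.4]{Ver}, the uniform mean of $e^{p\varphi}$ is at most $e^{Cp^2\lambda^2/D}$.
For $p\ge1$, it follows that
\[
\int e^\varphi d\pi\le\Big(\int e^{p\varphi}d\pi\Big)^{1/p}\le\exp(I/p+Cp\lambda^2/D).
\]
Taking $p=1+\sqrt{ID}/\lambda$ proves the first claim, for any $I\ge1$.
For linear $\varphi$ and $\lambda\to0$, it shows that the barycenter of $\pi$ has norm at most $C\sqrt{I/D}$.

Now let $\psi(w)=\ln\int e^{\lambda v^Tw}\pi(dv)$.
For $|w|\le1$, the gradient of $\psi$ is $\lambda$ times the barycenter of a measure of density at most $e^{I+2|\lambda|}\le e^{3I}$.
So $\psi$ is $C|\lambda|\sqrt{I/D}$-Lipschitz.
By Jensen's inequality, its uniform mean is at most $C\lambda^2/D$.
The first claim gives
$\ln\int e^\psi d\pi\le C(\lambda^2/D+|\lambda|I/D+\lambda^2I/D^2)\le C|\lambda|I/D$.
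\end{proof}

\section{Changing one gradient at a time}
\label{app:hybrid}

\begin{lemma}
\label{lem:hybrid}
Let $(\Omega,\gamma)$ be a probability space, and let $B$ be a subset of the sphere of measure at least $e^{-J}$.
To each $v\in B$, attach measurably a vector $t_v$ with $|t_v|\le\sqrt k$ and two probability densities $f_v^\pm$ with respect to $\gamma$.
With norms and inner products in $L^2(\gamma)$, assume the following.
\begin{enumerate}
\item[(a)] Each $f_v^\pm$ equals $(1-\eps)h+\eps p$, for probability densities with $\|h\|^2\le e^{K/4}$ and $\|p\|^2\le e^{4R^2}$.
\item[(b)] The differences $d_v=f_v^+-f_v^-$ satisfy
\[
|\langle d_v,d_w\rangle|\le16e^{-3K/4}\exp\big(3R^2|v^Tw|+3R|v^Tt_w|+3R|w^Tt_v|\big).
\]
\end{enumerate}
Let $A$ be a Hilbert-valued function on $\Omega^b$ with $|A(\omega)|\le\sum_i\chi(\omega_i)$, where $\chi$ has second moment $O(D)$ under $\gamma$ and under each $f_v^\pm$.
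Let $\E_v^\pm A$ be its expectation for independent inputs of density $f_v^\pm$.
Then the average of $|\E_v^+A-\E_v^-A|$ over $v\in B$ is at most $e^{-K/8}$.
\end{lemma}

\begin{proof}
Draw $v$ uniformly from $B$, and let $u_v$ be a unit vector in the direction of $\E_v^+A-\E_v^-A$.
By telescoping, the average is the sum over $i\le b$ of
\begin{equation}
\label{eq:hybrid}
\E_{v,W}\Big\langle u_v,\int A(W,\omega)\,d_v(\omega)\,\gamma(d\omega)\Big\rangle.
\end{equation}
Here $\omega$ is the $i$-th input and $W$ lists the others.
Given $v$, these are independent, with density $f_v^+$ before position $i$ and $f_v^-$ after it.

\emph{The posterior is spread.}
Let $\Lambda_v(W)$ be the density of $W$ given $v$, and $\bar\Lambda(W)$ its average over $B$.
Put $\tau=1/R^2$.
Jensen's inequality gives $\int h^{1+\tau}d\gamma\le\|h\|^{2\tau}$, and likewise for $p$.
By convexity and (a),
\[
\int(f_v^\pm)^{1+\tau}d\gamma\le e^{K/(4R^2)}+e^4\eps\le e^{60\eps}.
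\]
Markov's inequality and~\eqref{eq:parameters} yield $\mathbb P[\Lambda_v(W)>e^J]\le e^{60\eps b-J/R^2}\le e^{-K}$.
Also $\mathbb P[\bar\Lambda(W)<e^{-J}]\le e^{-J}$, since $\bar\Lambda$ is the density of $W$.

Call $(v,W)$ good if the posterior density given $W$ is at most $e^{3J}$ at $v$.
This density is at most $e^J\Lambda_v(W)/\bar\Lambda(W)$, so the pair is good except with probability $2e^{-K}$.
By Cauchy--Schwarz, the other pairs contribute at most $Cb\sqrt D\,e^{-K/2}$ to~\eqref{eq:hybrid}.

\emph{Good pairs contribute little.}
Fix $W$, and let $\pi'$ be the posterior restricted to good $v$, without normalization.
By Cauchy--Schwarz in $\omega$, these $v$ contribute at most
\[
\|A(W,\cdot)\|\cdot\Big\|\int u_vd_v\,\pi'(dv)\Big\|
\le\|A(W,\cdot)\|\Big(\iint|\langle d_v,d_w\rangle|\,\pi'(dv)\pi'(dw)\Big)^{1/2}.
\]
Add uniform mass to $\pi'$ to get a probability measure $\pi$ of density at most $e^{4J}$.
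Lemma~\ref{lem:overlap}, applied with both signs, gives
\begin{align*}
\iint e^{9R^2|v^Tw|}\pi(dv)\pi(dw)&\le2\exp(CR^2J/D)=2e^{Cc_0K},\\
\int e^{9R|v^Tt_w|}\pi(dv)&\le2\exp\big(CR\sqrt{kJ/D}+CR^2k/D\big)\le2e^{C\sqrt{c_0}K}\quad(w\in B).
\end{align*}
For small $c_0$, both are at most $2e^{K/4}$.
By (b) and H\"older's inequality, the double integral of $|\langle d_v,d_w\rangle|$ is at most $32e^{-K/2}$.
Finally, $\E_W\|A(W,\cdot)\|\le Cb\sqrt D$.

The sum over $i$ is thus at most $Cb^2\sqrt D\,e^{-K/4}$, which is at most $e^{-K/8}$ for large $C_0$.
\end{proof}

\section{Proof of the main theorem (Theorem~\ref{th:main})}
\label{app:final}

We will use the following bound, valid for $y\ge0$:
\begin{equation}
\label{eq:tail}
\sum_{j>K}\frac{y^j}{j!}\le e^{-K}\sum_{j\ge0}\frac{(ey)^j}{j!}\le e^{-K}e^{3y}.
\end{equation}
We may assume the rule is deterministic, by averaging over its coins.

Let $B$ be the set of $v$ for which the two expected updates differ by more than $(1+s)e^{-K/8}$ at some allowed $\theta$.
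We check the hypotheses of Lemma~\ref{lem:hybrid} for $A=\agg/(1+s)$.
The lemma then forces $B$ to have measure less than $e^{-J}$, which proves the main inequality by~\eqref{eq:parameters}.

\subsection{Mean estimation}

The expected updates are continuous in $\theta$.
For $v\in B$, we can thus pick a witness $\theta=\alpha+t_v$ measurably, with $t_v$ in a countable dense subset of the ball.
Let $\gamma=\calN(0,I_D)$, and let $f_v^\pm$ be the density of the mixture of the laws $\calN(t_v\pm av,I_D)$ from Appendix~\ref{app:poison}.
The function $\chi(g)=1+|g|$ is suitable because $R^2\le D$.

The densities of $\calN(m,I_D)$ and $\calN(m',I_D)$ have inner product $e^{m^Tm'}$.
Hence $\|h\|^2\le e^{4k}$ and $\|p\|^2\le e^{(R+\sqrt k)^2}$, which gives (a).

Let $\xi$ be the law of $a$ minus the law of $-a$.
Then $\|\xi\|\le2$, all moments of $\xi$ up to order $K$ vanish, and
\[
\langle d_v,d_w\rangle=e^{t_v^Tt_w}\int e^{a'w^Tt_v}\int e^{a(v^Tt_w+a'v^Tw)}\,\xi(da)\,\xi(da').
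\]
By~\eqref{eq:tail}, the inner integral is at most $2e^{-K}\exp(3R|v^Tt_w|+3R^2|v^Tw|)$ in absolute value.
Since $t_v^Tt_w\le k\le K/4$, this gives (b).

\subsection{Linear regression}

Assume first that $\rho=\delta/s$.
Let $\gamma$ be the standard normal law of $(x,r)\in\R^{D+1}$, and set $t_v=0$ and $\chi=1+|r||x|$.
The moment condition on $\chi$ follows from $\E\|\kappa_r\|^2\le4$ and $R^2\le D$.

With $z=v^Tx$, Mehler's formula and the Hermite generating function give the honest and poisonous densities:
\[
h=\sum_j\rho^jH_j(r)H_j(z),\qquad p=\sum_j\frac{H_j(z)}{\sqrt{j!}}\int a^j\kappa_r(da).
\]
Thus $\|h\|^2=1/(1-\rho^2)\le e^{K/4}$ and $\|p\|^2\le4e^{R^2}$, which gives (a).

Write $f_v^+=\sum_jc_j(r)H_j(v^Tx)$ and $f_v^-=f_{-v}^+$.
By construction, $c_j=0$ for odd $j\le K$, and $\|c_j\|\le\rho^j+R^j/\sqrt{j!}$ for all $j$.
With $q=v^Tw$, we have $\E[H_i(v^Tx)H_j(w^Tx)]=\mathbf 1[i=j]q^j$ under $\gamma$.
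Therefore
\[
|\langle d_v,d_w\rangle|\le8\sum_{j>K}\Big(\rho^{2j}+\frac{R^{2j}}{j!}\Big)|q|^j\le8e^{K/4}|q|^K+8e^{-K}e^{3R^2|q|}.
\]
Since $|q|^K\le K!\,R^{-2K}e^{R^2|q|}\le e^{-K}e^{R^2|q|}$, this gives (b).

\subsection{Very small noise}

It remains to treat $\delta/s>\rho$, which includes $\sigma=0$.
For $0\le\eta\le1/2$, let $G_\eta$ be the law of $rx$, where $r=\varrho z+\eta\zeta$, $\varrho=\sqrt{1-\eta^2}$, and $\zeta$ is an independent standard normal.
We claim that
\begin{equation}
\label{eq:tv}
\mathrm{TV}(G_\eta,G_0)\le CD^{1/4}\sqrt\eta.
\end{equation}
Given $(z,\zeta)$, the vector $rx$ has coordinate $rz$ along $v$ and law $\calN(0,r^2I)$ on $v^\perp$.
Changing the variance $r^2$ to $|rz|$ costs at most $\min\{1,C\sqrt D|r/z-1|\}$ in total variation.
This has expectation at most $CD^{1/4}\sqrt\eta$, because $\min\{1,y\}\le\sqrt y$ and $|r/z-1|\le\eta^2+\eta|\zeta/z|$.

After this change, it suffices to compare the laws of $rz$ and $z^2$.
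Given $\zeta$, write $rz=\varrho(z+m)^2-\varrho m^2$, with $m=\eta\zeta/(2\varrho)$.
Replacing $\sqrt\varrho(z+m)$ by $z$ costs $C(|m|+\eta^2)$.
As the density of $z^2$ is decreasing, removing the translation costs $\mathbb P[z^2\le\varrho m^2]\le|m|$.
This proves~\eqref{eq:tv}.

By~\eqref{eq:tv}, replacing the honest correlation $\delta/s$ by $\rho$ changes the law of a batch by at most $CbD^{1/4}e^{-K/16}$.
By Cauchy--Schwarz, it changes each expected update by at most $(1+s)e^{-K/40}$, for large $C_0$.
The previous case then applies, and $e^{-K/8}+2e^{-K/40}\le e^{-k}$.

\subsection{Odd rules and training dynamics}

At $\theta=\alpha$, the gradients of the mirror world are distributed as the negated gradients of the true world.
For an odd rule, the two expected updates are thus opposite, and each is half of their difference in norm.
This completes the proof of Theorem~\ref{th:main}.

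\begin{proof}[Proof of Corollary~\ref{cor:dynamics}]
Let $A_t$ be the aggregate of the $t$-th batch, evaluated at $\alpha$.
By translation equivariance, $\theta_t=\theta_{t-1}-\frac1t(\theta_{t-1}-\alpha+A_t)$.
Hence $\theta_t=\alpha-\frac1t\sum_{i\le t}A_i$, and the law of large numbers gives the first claim.

For the second, map the output $a$ of the rule to $e^{-1/2}$ times the density of $\calN(a,I_D)$ with respect to $\calN(0,I_D)$.
This is a rule with values in the unit ball of $L^2(\calN(0,I_D))$.
By Theorem~\ref{th:main}, at every allowed $\theta$, the released outputs of the two worlds are within $\frac{\sqrt e}{2}e^{-k}\le e^{-k}$ in total variation.
We conclude by coupling the two runs step by step.
\end{proof}

\section{Proof of the matching defense (Theorem~\ref{th:defense})}
\label{app:defense}

Light tails imply $|\mu|\le C$ and $\E(\mu^Tg)^2\le C|\mu|^2$.
Note also that $\eps\sqrt L\le\Delta$.
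Both maps below are linear combinations of their inputs, with coefficients that depend only on inner products.
They are thus odd and rotation-equivariant.
The constants $C_1,C_2,C_3$ are chosen large, in this order.

\subsection{Small batches: $\eps b\le2L$}

Apply~\eqref{eq:pair} to the first two inputs, with $M=C_1\sqrt{D+L}$, $\tau=C_1M\sqrt L$ and $\lambda=\Delta/(2\eps\tau)$.
The output has norm at most $M(1+1/\eps)\le Ce^{2L}$.

Fix $X$ with $|X|\le M$, and let $z=\mu^TX$.
For honest $Y$, clipping changes the mean of $X^TY$ by at most $\eps\tau$.
Poisonous $Y$ contribute at most $\eps\tau$.
So $\E[X^TY]_\tau$ is within $2\eps\tau$ of $(1-\eps)z$, and
\[
\mu^T\E[\agg\mid X]\ge z+\tfrac\lambda2z^2-\Delta|z|.
\]
The right-hand side is always at least $-2/\lambda$, which handles poisonous $X$.
An honest $X$ satisfies $|X|\le M$ except with probability $e^{-100L}$.
Therefore
\[
\mu^T\E[\agg]\ge(1-\eps)|\mu|^2-C\Delta|\mu|-4\eps^2\tau/\Delta.
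\]
Here $D_*\le3L/\eps^4$, so $\eps^2\tau\le C(\eps^2\sqrt{DL}+\eps^2L)\le C\Delta^3$.
Since $C\Delta|\mu|\le|\mu|^2/4+C^2\Delta^2$, the theorem follows.

\subsection{Large batches: $\eps b>2L$}

\paragraph{The rule.}
Let $n=\lfloor b/2\rfloor$, and name the inputs $X_1,\dots,X_n,Y_1,\dots,Y_n$, ignoring the last if $b$ is odd.
Set
\[
m=\min\{n,\lceil C_1\eps n\rceil\},\quad M=C_2\sqrt{D+mL},\quad\eta=C_3\eps M\sqrt L,\quad\lambda=\Delta\sqrt m/\eta.
\]
For $T\subseteq[n]$, let $\mathcal C(T)$ be the set of $c\in\R^n$ with $|c|\le1$ that are supported on at most $m$ indices of $T$.
Breaking ties lexicographically, proceed as follows.
\begin{enumerate}
\item Let $T$ be a largest set such that $|\sum_ic_iX_i|\le M$ for all $c\in\mathcal C(T)$.
Define the seminorm $\|y\|_*=\max_{c\in\mathcal C(T)}\sum_ic_iX_i^Ty$.
\item Let $U$ be a largest set such that $\|\sum_jc_jY_j\|_*\le C_2M\sqrt{mL}$ for all $c\in\mathcal C(U)$.
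Put $\bar Y=\frac1n\sum_{j\in U}Y_j$.
\item Output $\agg=\frac1n\sum_{i\in T}(1+\lambda X_i^T\bar Y)X_i$.
\end{enumerate}
For $i\in T$, we have $|X_i|\le M$ and $|X_i^T\bar Y|\le\|\bar Y\|_*\le C_2M\sqrt{mL}$.
Hence $|\agg|\le CnM\le Ce^{2L}$.

\paragraph{Honest sets are admissible.}
By the Chernoff bound, each half has at most $m$ poisons, except with probability $e^{-100L}$.
Condition on the poisoned positions.
For a fixed vector $w$ and a fixed $c\in\mathcal C([n])$ supported on honest inputs $g_i$, the sum $\sum_ic_iw^Tg_i$ has mean at most $C\sqrt m|w|$ and sub-Gaussian fluctuations of scale $C|w|$.

Take $1/4$-nets for $c$, one per support, with at most $(9n)^m\le e^{CmL}$ points in total.
In step~1, let $w$ range over a $1/4$-net of the sphere, of size $9^D$.
In step~2, condition on the first half and let $w=\sum_ic_i'X_i$, with $c'$ in such nets of $\mathcal C(T)$, so that $|w|\le M$.
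A union bound shows that the honest set satisfies the constraint of each step, except with probability $e^{-100L}$.
When it does and the half has at most $m$ poisons, maximality implies that the step discards at most $m$ inputs.

\paragraph{The second half.}
Fix any first half, and let $Y^{\rm h}$ be $1/n$ times the sum of the honest $Y_j$.
On the above events, $n(\bar Y-Y^{\rm h})$ is a sum of at most $m$ inputs in $U$, minus a sum of at most $m$ honest inputs.
So $\|\bar Y-Y^{\rm h}\|_*\le2C_2Mm\sqrt L/n$.

The failure events add at most $C\eps M$ to the expectation of this seminorm, since $\|\bar Y\|_*\le C_2M\sqrt{mL}$ and $\E\|Y^{\rm h}\|_*^2\le CM^2D$.
Thus
\[
\E[\bar Y\mid X_1,\dots,X_n]=(1-\eps)\mu+e,\qquad\|e\|_*\le\eta.
\]
With $z_i=\mu^TX_i$, this yields
\begin{equation}
\label{eq:drift}
n\,\mu^T\E[\agg\mid X_1,\dots,X_n]=\sum_{i\in T}z_i+\lambda(1-\eps)\sum_{i\in T}z_i^2+\lambda\sum_{i\in T}z_iX_i^Te.
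\end{equation}

\paragraph{The first half.}
Assume the above events for the first half, and also that $|z_i|\le C|\mu|\sqrt L$ for all honest $i$.
This fails with probability at most $3e^{-100L}$.
Let $Z$ be the Euclidean norm of $(z_i)$ over the poisons in $T$, and $Z_{\rm h}$ its norm over all honest indices.

The first term of~\eqref{eq:drift} is at least $\sum_{\text{honest}}z_i-Cm\sqrt L|\mu|-\sqrt mZ$.
The second is at least $\lambda Z^2/2$.
For the third, split $T$ into its poisons and at most $2n/m$ groups of at most $m$ honest indices.
By the definition of $\|\cdot\|_*$ and Cauchy--Schwarz, this term is at least
\[
-\lambda\eta\big(Z+\sqrt{2n/m}\,Z_{\rm h}\big)\ge-\sqrt mZ-\Delta\sqrt{2n}\,Z_{\rm h}.
\]
Whatever the poisons are, $\lambda Z^2/2-2\sqrt mZ\ge-2m/\lambda$.

Now take expectations, using $\E\sum_{\text{honest}}z_i=(1-\eps)n|\mu|^2$ and $\E Z_{\rm h}\le C\sqrt n|\mu|$.
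By Cauchy--Schwarz and the bound on $|\agg|$, the failure event costs at most $Ce^{-40L}\le C\Delta^2$.
We obtain
\[
\mu^T\E[\agg]\ge(1-\eps)|\mu|^2-C\Delta|\mu|-\frac{2\eta\sqrt m}{\Delta n}-C\Delta^2.
\]
Here $D_*\le2b/\eps^3$, so $\eta\sqrt m/n\le C(\sqrt{\eps^3DL/n}+\eps^2L)\le C\Delta^3$.
We conclude as for small batches. \qed

\section{Poisoners who see the batch (Theorem~\ref{th:omniscient})}
\label{app:omniscient}

\paragraph{The attack.}
Let $S$ be the set of poisoned positions.
The poisoners fill them with fresh honest gradients.
This gives a fully honest batch $g_1,\dots,g_b$, independent of $S$, with aggregate $A$.
Reflection through the span of the batch fixes the inputs, hence fixes $A$.
So $A=\sum_ic_i\hat g_i$, where $\hat g_i=g_i/|g_i|$.

Let $\Pi$ project onto the orthogonal complement of the span of $(g_i)_{i\notin S}$.
Given a unit vector $u$, choose an orthogonal map $O$ that fixes this span pointwise and aligns $\Pi A$ with $\Pi u$.
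The poisoners submit $Og_i$ for $i\in S$.
The aggregate becomes $OA$, and
\begin{equation}
\label{eq:rotation}
u^TOA=u^TA-u^T\Pi A+|\Pi A||\Pi u|.
\end{equation}

\paragraph{A typical batch.}
Put $\tau=C\sqrt{k/d}$.
We claim that, except with probability $e^{-2k}/4$, we have $|u^T\hat g_i|\le\tau$ for all $i$, and the Gram matrix of the $\hat g_i$ is within $1/2$ of the identity in operator norm.
The first part is a union bound.

For the second, fix a unit vector $a\in\R^b$ and let $V_j=\sum_{i\le j}a_i\hat g_i$.
Stop the process
\[
|V_j|^2-\sum_{i\le j}a_i^2=2\sum_{i\le j}a_iV_{i-1}^T\hat g_i
\]
when its absolute value first exceeds $1/4$.
Before that time, $|V_j|\le2$.
The conditional means of the increments thus add up to at most $C\sqrt{b/d}\le1/8$ in absolute value, and the centered increments are conditionally sub-Gaussian of scale $C|a_i|/\sqrt d$.
By Azuma's inequality, stopping has probability at most $2e^{-cd}$.
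A union bound over a $1/4$-net of size $9^b$ proves the claim.

\paragraph{The gain.}
On this event, the projection of $u$ on the span of the batch has squared norm at most $2b\tau^2\le1/16$.
Hence $|\Pi u|\ge3/4$ and $|u^T\Pi A|\le|\Pi A|/4$.
The Gram bound also gives $|\Pi A|\ge|c_S|/\sqrt2$, where $c_S=(c_i)_{i\in S}$.
So~\eqref{eq:rotation} is at least $|c_S|/3-\tau\sum_i|c_i|$.

Given the batch, Cauchy--Schwarz and Jensen's inequality yield
\[
\E_S|c_S|\ge\sum_i|c_i|\,\eps\,\E\big[|S|^{-1/2}\,\big|\,i\in S\big]\ge\frac{\eps}{\sqrt{1+\eps b}}\sum_i|c_i|\ge3\tau\sum_i|c_i|,
\]
where the last step uses the hypothesis on $d$.
Typical batches therefore contribute a nonnegative amount to $\E[u^TOA]$.
The others contribute at least $-\gamma$, where $\gamma=\frac12e^{-k}(\E|A|^2)^{1/2}$.

The expected updates that the poisoners can achieve form a convex set, since they may randomize between attacks.
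Its support function is at least $-\gamma$ in every direction $u$.
By separation, its distance to the origin is at most $\gamma$, which proves the theorem. \qed

\paragraph{The converse.}
Use the large-batch rule of Appendix~\ref{app:defense} with $\lambda=0$.
Admissibility of the honest set in step~1 does not depend on the values of the poisons.
Except with probability $2e^{-100L}$, the output is thus within $2\sqrt mM/n$ of $\frac1n\sum_{\text{honest}}X_i$, whose mean is $(1-\eps)\mu$.
The output is always bounded by $M$, so its bias is at most $C(\sqrt{\eps D/b}+\eps\sqrt L)$.

\end{document}
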